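# Relative Information Loss in the PCA for Inputs of Non-Integer Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger and Kubin computed the relative information loss of dimensionality reduction for inputs with a density. We treat inputs of non-integer dimension which consist of independent, exact-dimensional blocks. For an analytic submersion to a $D$-dimensional manifold, every such input of sufficiently high dimension has output dimension $D$ and loss $1-D/d(X)$ if and only if the map is not separable, in a sense defined below. The PCA which keeps $M<\min\{N,n\}$ components of $n$ samples in $\mathbb R^N$, using the sample covariance matrix, is not separable. For $M\le N-3$ we obtain an explicit range. For i.i.d. samples from any source of exact dimension $d>N-1$, and $n$ above an explicit bound, the loss is $1-\frac Md+\frac{M(M-1)}{2nd}$. It is $1-\frac{M(n+N-M)}{nd}$ if the principal directions are stored as well, and for this formula the threshold $N-1$ is optimal.

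## I. Introduction

Principal component analysis (PCA) and other methods of dimensionality reduction are often applied to data without a density. The known expression for the fraction of information they destroy, however, requires one. Geiger and Kubin [1, Thm. 2] considered a random variable (RV) $X$ with a density on $\mathbb R^N$, and a function $g$ whose restrictions to the elements $U_j$ of a finite partition are submersions to disjoint manifolds of dimensions $D_j$. For $Y=g(X)$ they obtained the relative information loss
$$l(X\to Y)=\sum_jP_X(U_j)\frac{N-D_j}{N},\tag{1}$$
which equals $1-d(Y)/d(X)$, where $d$ denotes information dimension. They left inputs of non-integer dimension open.

The theory was developed further in [2]. Rank formulas for information dimension are available for linear maps of discrete-continuous mixtures [3] and for constant-rank maps of continuous inputs [4]. The preprint [5, Prop. 4] states $l=1-d(Y)/d(X)$ for all Lipschitz maps, but this amounts to a chain rule for information dimension, which can fail [6]. In fractal geometry the chain rule is called dimension conservation, following Furstenberg [7]. Positive results concern almost all linear projections [8], or inputs with self-affine or self-similar structure [9], [10].

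A second line of work starts with Elekes and Rónyai [11] and shows that functions without additive structure enlarge product sets [12], [13]. Closest to us, Li, Pham, Pham and Shen [14] prove absolute continuity for analytic images of product measures and apply it to Jacobi operators. Such results describe the output, whereas the loss depends on the conditional distribution of the input given the output.

Here we show that (1) remains true with $N$ replaced by $d(X)$, for a fixed non-separable analytic system and all exact-dimensional product inputs of nearly full dimension. No self-similarity is assumed. For a separable system this formula, or the accompanying identity $d(Y)=D$, fails arbitrarily close to full dimension. For the PCA with sample covariance matrix, large i.i.d. samples and at least three discarded components, we reach all source dimensions above $N-1$.

Several ideas are borrowed. Linearizing on small cubes and summing over scales follows Hochman and Shmerkin [15]. The reduction to sublevel sets for local frequencies, and the use of finite configurations to witness non-degeneracy, follow Christ [16], [17]. The averages over subspaces come from Fourier proofs of projection theorems [18].

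Section II collects the tools. Section III contains the general theorem and its converse, and Section IV illustrates them. Sections V and VI treat the PCA with known and estimated covariance matrix. Section VII discusses limitations. Technical proofs are deferred to the appendices.

## II. Information Loss and Exact Dimension – The Tools

Logarithms are binary, $\lambda^N$ is Lebesgue measure, and $\lesssim$ denotes inequality up to a constant independent of the scale parameters. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. All inputs are assumed to satisfy $H(\lfloor X\rfloor)<\infty$.

**Definition 1** ([1], [19])**.** With $\hat X_q=\lfloor qX\rfloor/q$, let
$$l(X\to Y)=\lim_{q\to\infty}\frac{H(\hat X_q|Y)}{H(\hat X_q)},\qquad d(X)=\lim_{q\to\infty}\frac{H(\hat X_q)}{\log q}.$$

Let $Q_k(x)$ be the dyadic cube of level $k$, i.e., of side $2^{-k}$, which contains $x$.

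**Definition 2.** A probability measure $\mu$ has *exact dimension* $d$ if $-\frac1k\log\mu(Q_k(x))\to d$ for $\mu$-a.e. $x$. It is *$d$-uniform* if it has bounded support, every cube of level $k$ has mass at most $2^{-kd+o(k)}$, and at most $2^{kd+o(k)}$ of these cubes have positive mass.

By the Borel–Cantelli lemma, a $d$-uniform measure has exact dimension $d$. By Egorov's theorem, a measure of exact dimension $d$ is exhausted by an increasing sequence of sets on which it is, after normalization, $d$-uniform. If $d>N-1$, it vanishes on the zero set of any nonzero analytic function on a connected open subset of $\mathbb R^N$, since this set lies in countably many smooth hypersurfaces.

For $X\sim\mu$ and $Y=g(X)$ put $\iota_k^\mu=-\log\mu(Q_k(X)\,|\,Y)$.

**Lemma 1.** *(i) If $\mu'\ll\mu$, then $\iota_k^{\mu'}-\iota_k^\mu$ is $\mu'$-a.s. bounded in $k$. (ii) If $\iota_k^{P_X}/k\to\delta(X)$ in probability, then $H(\hat X_q|Y)/\log q\to\mathrm E\,\delta(X)$.*

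*Proof.* With $f=d\mu'/d\mu$, the ratio of the two conditional probabilities is $\mathrm E_\mu[f|Y,Q_k(X)]/\mathrm E_\mu[f|Y]$. By martingale convergence it tends to $f/\mathrm E_\mu[f|Y]$, which is $\mu'$-a.s. positive and finite. This proves (i).

A unit cube has $2^{Nk}$ subcubes of level $k$, so $\Pr(\iota_k-\iota_0>Nk+t)\le2^{-t}$. Hence $\iota_k/k$ is uniformly integrable. Moreover, $\mathrm E\,\iota_k=H(\hat X_q|Y)+O(1)$ for $2^k\le q<2^{k+1}$. This proves (ii). ∎

Let $\mu$ have exact dimension $d$ and let $g$ map to a $D$-dimensional manifold. We say that $g$ *conserves the dimension* of $\mu$ if $Y$ has a density on the manifold and $\iota^\mu_k/k\to d-D$ in probability. By Lemma 1, this property passes to measures $\mu'\ll\mu$, can be checked separately on countably many pieces of $\mu$, and implies $l(X\to Y)=1-D/d$ when $d>0$.

We verify it in the frequency domain. For a finite measure $\sigma$ and $a\in\mathbb Z^N$ let
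$$w_\sigma(a)=\sup\{|\hat\sigma(\xi)|^2:\ \xi\in a+[-\tfrac12,\tfrac12]^N\}.$$
These weights factorize for product measures, and they obey a standard large sieve bound.

**Lemma 2.** *Let $\sigma$ be supported in a fixed ball. Let $\Omega$ be a rectangular box of any orientation, centred at $0$, with sides at least $1$. For all $y\in\mathbb R^N$ and $R\ge1$,*
$$\sum_{a\in\Omega+y}w_\sigma(a)\lesssim\int_\Omega|\hat\sigma|^2,\qquad\sum_{|a|\le R}w_\sigma(a)\lesssim R^N\sup_u\sigma(B(u,1/R)).$$

*Proof.* Let $h$ be the product of triangle functions supported on $\Omega$, so that $\hat h\ge0$. By the Sobolev inequality on unit cubes, the first sum is bounded by $O(1)$ integrals $\int|\hat\sigma'(\xi+y')|^2h(\xi)d\xi$ with complex measures $|\sigma'|\lesssim\sigma$. Each of these is $\lesssim\iint\hat h(u-u')d\sigma d\sigma=\int|\hat\sigma|^2h$. For the second bound take a cube of side $2R$, for which $\hat h(u)\lesssim R^N\prod_j(1+R|u_j|)^{-2}$. ∎

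Let $\mu_{k,x}$ be $\mu$ conditioned on $Q_k(x)$ and rescaled to the unit cube, and let $w_{k,x}$ be its weights. If $\mu$ is $(N-\kappa)$-uniform, Lemma 2 gives, for a.e. $x$,
$$\sum_{|a|\le R}w_{k,x}(a)\le2^{o(k)}R^\kappa\quad\text{uniformly in }1\le R\le2^k.\tag{2}$$

Write $\mathcal N_g(x)=(\ker Dg(x))^\perp$. Given $\theta>0$, put $\rho=\rho_k=2^{\theta k}$. Let $E_k(x)$ be the sum of $w_{k,x}(a)$ over those $a$ whose unit cube meets
$$\{\xi\in\mathcal N_g(x):\ \rho\le|\xi|\le8\rho\}.$$

**Proposition 1.** *Let $g$ be a $C^2$ submersion on an open subset of $\mathbb R^N$ which carries the exact-dimensional measure $\mu$. Suppose that for every $0<\theta<1/(N+2)$ there is $c>0$ such that, for $\mu$-a.e. $x$, $E_k(x)\le2^{-ck}$ for all large $k$. Then $g$ conserves the dimension of $\mu$.*

*Proof.* See Appendix A. ∎

## III. Relative Information Loss for Inputs of Non-Integer Dimension

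Fix a splitting $\mathbb R^N=\mathbb R^{N_0}\times\dots\times\mathbb R^{N_m}$. The block with index $0$ is the continuous part of the input and may be absent. A *product domain* is a product of open balls, one in each block.

**Definition 3.** The input $X$ has *defect* $\kappa$ if $P_X\ll\lambda^{N_0}\times\mu_1\times\dots\times\mu_m$, where $\mu_i$ has exact dimension $N_i-\kappa_i$ and $\kappa=\sum_i\kappa_i$.

Lemma 1, applied to a constant function, gives $d(X)=N-\kappa$.

**Definition 4.** A submersion $g$ is *separable* if there are analytic $\mathbb R^{N_i}$-valued functions $f_i$, not all identically zero, such that on some product domain
$$f(x):=(0,f_1(x_1),\dots,f_m(x_m))\in\mathcal N_g(x).$$

This happens, for instance, if the output determines a non-constant analytic sum $\sum_{i\ge1}F_i(x_i)$. In general the $f_i$ need not be gradients.

**Theorem 1.** *Every non-separable analytic submersion $g$ on a connected open set has a threshold $\kappa(g)>0$ with the following property. Let $U_1,U_2,\dots$ be disjoint connected open sets which together carry $P_X$. Let $g_j=g|_{U_j}$ be non-separable analytic submersions to $D_j$-dimensional manifolds, which may overlap. If $X$ has defect $\kappa<\kappa(g_j)$ for all $j$, then*
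$$l(X\to Y)=\sum_jP_X(U_j)\frac{d(X)-D_j}{d(X)},\tag{3}$$
*and given $X\in U_j$ the output has a density on the $j$-th manifold. For $m=0$ the same holds for arbitrary $C^2$ submersions.*

The case $m=0$ contains (1). For $m\ge1$ we need a finite certificate of non-separability.

Let $\Pi(x)$ be the orthogonal projection onto $\ker Dg(x)$. Take points $z=(z^1,\dots,z^t)$ in a product domain and unknown vectors $\xi^1,\dots,\xi^t\in\{0\}\times\mathbb R^{N-N_0}$. For $a\in\{1,\dots,t\}^{m+1}$ put $z^a=(z_0^{a_0},\dots,z_m^{a_m})$, and define $\xi^a$ likewise. Let $A_t(z)$ be the matrix of the linear system
$$\Pi(z^a)\xi^a=0\quad\text{for all }a,\tag{4}$$
and let $\Delta_t=\det(A_t^TA_t)$.

**Lemma 3.** *If $g$ is analytic and not separable, then $\Delta_t\not\equiv0$ for some $t$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to prove dimension conservation for one piece $U$ and for $\mu=\mu_0\times\dots\times\mu_m$ on a small dyadic cube $K$. Here $\mu_0$ is normalized Lebesgue measure and $\mu_i$ is $(N_i-\kappa_i)$-uniform. The local weights of $\mu_0$ are $\lesssim\prod_j(1+|a_j|)^{-2}$, so their sum over $|a|>T$ is $O(1/T)$. For $m=0$ this gives $E_k\lesssim1/\rho$, and Proposition 1 applies.

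Let $m\ge1$ and take $t$ from Lemma 3. The function $\Delta_t$ is analytic near the diagonal of $U^t$, and some derivative $\partial^\alpha\Delta_t$ is nonzero at a diagonal point. Put
$$p=\max\{|\alpha|,1\},\qquad\kappa(g)=\frac1{2p\,t^{m+1}}.$$
The zero set of $x\mapsto\partial^\alpha\Delta_t(x,\dots,x)$ is a null set for the input. We may therefore assume that a directional derivative of $\Delta_t$ of order $|\alpha|$ is bounded away from zero near $K^t$.

We use the sublevel estimate [20]: if $|h^{(p)}|\ge1$ on an interval, then $\lambda^1\{|h|\le\varepsilon\}\le C_p\varepsilon^{1/p}$. Since $\Delta_t$ is Lipschitz, it shows that $K^t\cap\{\Delta_t\le\varepsilon\}$ is covered by $O(\varepsilon^{1/p-Nt})$ cubes of side $\varepsilon$. Hence
$$\mu^t\{\Delta_t\le\varepsilon\}\lesssim\varepsilon^{1/p-t\kappa-o(1)}\lesssim\varepsilon^{1/(2p)}.\tag{5}$$

Given $X_i$, draw an integer vector $\Xi_i$ with $|\Xi_i|\le9\rho$, with probabilities proportional to the level-$k$ weights of $\mu_i$ at $X_i$. The pairs $(X_i,\Xi_i)$ are independent. Fix $0<\eta<\kappa(g)-\kappa$, and let $\mathcal R_k$ be the event that the product of the normalizing constants is at most $\rho^{\kappa+\eta}$. By (2), $\mathcal R_k$ a.s. holds for all large $k$.

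Let $\Xi'=(0,\Xi_1,\dots,\Xi_m)$, and let $F$ be the event that $|\Xi'|\ge\rho/4$ and $|\Pi(X)\Xi'|\le2\sqrt\rho$. Since $\Pr(|\Xi_0|>\sqrt\rho)\lesssim\rho^{-1/2}$,
$$\mathrm E[E_k(X);\mathcal R_k]\lesssim\rho^{\kappa+\eta}\big(\Pr(F)+\rho^{-1/2}\big).\tag{6}$$

Now take $t$ independent copies of every pair. By Jensen's inequality, applied once per block, all $t^{m+1}$ combinations lie in $F$ with probability at least $\Pr(F)^{t^{m+1}}$. In that case the smallest singular value of $A_t$ is $O(\rho^{-1/2})$, so $\Delta_t\lesssim1/\rho$. By (5), $\Pr(F)\lesssim\rho^{-\kappa(g)}$.

Thus (6) decays exponentially in $k$. Markov's inequality and the Borel–Cantelli lemma give the hypothesis of Proposition 1. ∎

For one piece and an input with compact support in $U$, Theorem 1 yields
$$d(Y)=D\qquad\text{and}\qquad l(X\to Y)=1-\frac D{d(X)}.\tag{7}$$
Non-separability is necessary for this conclusion.

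**Theorem 2.** *If an analytic submersion is separable, there are compactly supported inputs with independent blocks and arbitrarily small defect for which at least one identity in (7) fails.*

*Proof.* Shrink the product domain so that its image lies in one chart, $f$ is Lipschitz, and each $f_i$ is either zero or bounded away from zero. Let $I\neq\emptyset$ index the latter blocks. The other blocks receive normalized Lebesgue measure on small balls.

Fix $0<\eta<1$ and put $r_j=2^{-j^2}$ and $s_j=r_j^\eta r_{j+1}^{1-\eta}$. For $i\in I$ we construct nested balls, starting with one ball of radius $r_{j_0}$, where $j_0$ is large. A ball of generation $j$ with centre $c$ has children of radius $r_{j+1}$ centred at the points $c+u$ with $|u|\le r_j/2$. Here $u$ ranges over an orthogonal lattice with spacing $s_j/|f_i(c)|$ along $f_i(c)$ and spacing $4r_{j+1}$ in the other directions. In particular,
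$$\langle f_i(c),u\rangle\in s_j\mathbb Z.$$

The children are disjoint and lie in their parent. Their number is comparable to $(r_j/r_{j+1})^{N_i-\eta}$. Dividing mass equally among them gives every ball of generation $j$ the mass $r_j^{N_i-\eta}2^{O(j)}$. The limit measure is therefore $(N_i-\eta)$-uniform, and the defect is at most $m\eta$.

Let $q=1/r_J$, and let $c_{i,j}$ be the centre of the generation-$j$ ball containing $X_i$. Let $T$ consist of the $c_{i,J}$, $i\in I$, and of the other blocks quantized with step $1/q$. With $J'=\lceil\sqrt2J\rceil$,
$$\langle f(T),X-T\rangle=\sum_{j=J}^{J'-1}\sum_{i\in I}\langle f_i(c_{i,j}),c_{i,j+1}-c_{i,j}\rangle+O(q^{-2}).$$
The $j$-th inner sum is a multiple of $s_j$ of size $O(r_j)$. The double sum thus takes at most $q^{1-\eta+o(1)}$ values.

By separability, $f(T)=Dg(T)^Tv$ with $|v|$ comparable to $1$. The left-hand side therefore equals $\langle v,Y-g(T)\rangle+O(q^{-2})$. The other $D-1$ coordinates of $Y-g(T)$ are $O(1/q)$. Consequently,
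$$H(\hat Y_{q^2})\le I(T;Y)+H(\hat Y_{q^2}|T)\le I(T;Y)+(D-\eta+o(1))\log q.$$
Finally, $I(T;Y)=H(\hat X_q)-H(\hat X_q|Y)+O(1)$. If both identities in (7) held, we would obtain $2D\le2D-\eta$. ∎

## IV. Toy Examples for Separability

Let $X_1,X_2,X_3$ be independent scalar RVs with exact dimensions $d_1,d_2,d_3$. The adder $X_1+X_2$ is separable with $f=(1,1)$, and so is the multiplier $X_1X_2$ with $f=(1/x_1,1/x_2)$. For both systems, (7) can fail however close the $d_i$ are to one.

Their combination $Y=X_1X_2+X_3$ behaves differently. Its gradient is $(x_2,x_1,1)$, so separability would require $f_1(x_1)=x_2f_3(x_3)$ and $f_2(x_2)=x_1f_3(x_3)$. This forces $f=0$. For all $d_i$ sufficiently close to one, the loss is thus $1-1/(d_1+d_2+d_3)$.

If a center clipper with threshold $c$ follows, the system has two pieces with $D_j=1$ and one with $D_j=0$. For $d_i$ close to one, (3) gives the loss
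$$1-\frac{\Pr(|X_1X_2+X_3|>c)}{d_1+d_2+d_3}.$$

## V. PCA with a Known Covariance Matrix

If the covariance matrix is known, keeping $M<N$ components is a fixed linear projection. Its loss is not determined by $d(X)$.

To see this, let $X$ have independent centred coordinates with decreasing variances. Let one of them have exact dimension $1-\kappa$ and let the others have densities. The loss is $\frac{N-M}{N-\kappa}$ if the singular coordinate is the first one, and $\frac{N-M-\kappa}{N-\kappa}$ if it is the last one. The next section gives conditions under which this ambiguity disappears once the covariance matrix is estimated.

## VI. PCA with an Estimated Covariance Matrix

Let $X=[x_1,\dots,x_n]\in\mathbb R^{N\times n}$ and $1\le M<\min\{N,n\}$. The columns are the blocks, and block $0$ is absent. Let $W$ contain the $M$ leading eigenvectors of $\frac1nXX^T$, with any measurable choice of signs. Let $V$ be their span and $\Pi_V$ the orthogonal projection onto it. The PCA outputs $Y=W^TX$. We also put
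$$Z=\Pi_VX,\qquad\Gamma=Z^TZ=Y^TY.$$

Under the assumptions below, proper algebraic sets have probability zero, by Fubini's theorem. The leading $M+1$ singular values $\sigma_j$ of $X$ are therefore a.s. distinct. Then $\Gamma$ determines $Y$, and $Z$ determines $(W,Y)$, up to $M$ signs, which do not affect the relative loss.

On the open set $\{\sigma_M>\sigma_{M+1}\}$, which has finitely many components, both maps are analytic submersions. The target of $Z$ is the manifold of rank-$M$ matrices, of dimension $M(n+N-M)$. The target of $\Gamma$ is the manifold of positive semidefinite rank-$M$ matrices, of dimension $nM-\frac{M(M-1)}2$.

The fibre of $Z$ is open in the affine space $Z+\{T:\Pi_VT=0,\ TZ^T=0\}$. With $\mathcal L_V=\{B:B=\Pi_{V^\perp}B\Pi_V\}$, it follows that
$$\mathcal N_\Gamma(X)\subseteq\mathcal N_Z(X)=\{\Xi:\ \Pi_{V^\perp}\Xi=BX\text{ for some }B\in\mathcal L_V\}.\tag{8}$$

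**Theorem 3.** *For all $1\le M<\min\{N,n\}$ there is $\kappa_0=\kappa_0(N,n,M)>0$ such that every data matrix with defect below $\kappa_0$ satisfies*
$$l(X\to Y)=1-\frac{nM-M(M-1)/2}{d(X)}.$$

*Proof.* By Theorem 1 it suffices to show that $\Gamma$ is not separable. Suppose that $[f_1(x_1),\dots,f_n(x_n)]\in\mathcal N_\Gamma(X)$ on a product domain. Since $\Gamma$ is invariant under rotations, $\sum_if_i(x_i)\wedge x_i=0$. Each term of this sum is therefore constant.

Let $v$ be the $(M+1)$-th unit eigenvector of $XX^T$. After shrinking the domain, its eigenvalue is simple and positive, and $\langle x_i,v\rangle\ne0$ for all $i$. The matrix $vv^TX$ is tangent to the fibre, so
$$\sum_i\langle f_i(x_i),v\rangle\langle x_i,v\rangle=0.\tag{9}$$

Write $x=x_1$, $f=f_1(x)$ and $f'=Df_1(x)$. If $x$ moves in the direction $2\langle x,v\rangle v-x$, the derivative of $XX^T$ maps $v$ to $2\langle x,v\rangle^2v$. Hence $v$ is stationary. Differentiating (9) and dividing by $\langle x,v\rangle$ gives
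$$2\langle x,v\rangle\langle f'v,v\rangle=\langle f'x-f,v\rangle\,|v|^2.\tag{10}$$

If instead $x_2$ moves in a direction $u\perp v$, then $v$ has derivative $\langle x_2,v\rangle(\sigma_{M+1}^2I-XX^T)^{-1}u$, with the inverse taken on $v^\perp$. For fixed $x$, the vector $v$ thus ranges over an open subset of the sphere. Being homogeneous and polynomial, (10) holds for all $v\in\mathbb R^N$.

Taking $v\perp x$ shows that $f'x-f=2\beta x$ for a scalar $\beta$. Then (10) gives $\langle f'v,v\rangle=\beta|v|^2$ for all $v$. Differentiating the constant $f\wedge x$ along $x$ yields $2f\wedge x=0$, so $f=a(x)x$. The choice $v\perp x$ now gives $\beta=a$. Hence $f'x=3ax$, and the choice $v=x$ gives $\beta=3a$. Thus $f_1=0$, and by symmetry all $f_i$ vanish. ∎

The threshold in Theorem 3 is small and depends on $n$. For large samples much more is true. Put
$$\kappa_*=1\ \text{ if }M\le N-3,\qquad\kappa_*=\tfrac12\ \text{ if }M=N-2.$$

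**Theorem 4.** *Let $1\le M\le N-2$. Let the columns of $X$ be i.i.d. with a distribution $\nu$ of exact dimension $d=N-\kappa$, where $\kappa<\kappa_*$. If*
$$n\ge2N+\frac{8(N^2+2)}{\kappa_*-\kappa},$$
*then $\Gamma$ and $Z$ have densities on their manifolds, and*
$$l(X\to Y)=1-\frac Md+\frac{M(M-1)}{2nd},\tag{11}$$
$$l(X\to(W,Y))=1-\frac{M(n+N-M)}{nd}.\tag{12}$$
*Formula (12) fails for some sources with $d=N-1$, for every $n>M$.*

By Lemma 1 we may assume that $\nu$ is $d$-uniform. Let $\gamma$ be the invariant probability measure on the $M$-dimensional subspaces of $\mathbb R^N$. The first step shows that the principal subspace avoids $\gamma$-null sets. In the plane this is a statement about radial projections; compare Orponen [21].

**Lemma 4.** *Let $\kappa<1$, let $C_0$ be a fixed symmetric matrix, and let $x_1,\dots,x_{2N-2}$ be i.i.d. with distribution $\nu$. Any measurably chosen $M$-dimensional invariant subspace of $C_0+\sum_ix_ix_i^T$ has a distribution absolutely continuous w.r.t. $\gamma$.*

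*Proof.* See Appendix C. ∎

The second step concerns independent $x\sim\nu$ and $V\sim\gamma$. Fix $\theta$ as in Proposition 1 and set
$$\beta=\frac{\kappa_*-\kappa}8,\qquad\zeta=\frac1{8N^2},\qquad0<\eta<\min\Big\{\frac\zeta{6n},\frac{\beta\zeta}4,1-\kappa\Big\}.$$
Let $C_1=\sqrt N+N\sup_{x\in\operatorname{supp}\nu}|x|$. With the local weights $w_{k,x}$ of $\nu$, define for $y\in V^\perp$
$$S(x,V,y)=\sum\{w_{k,x}(a):\ |a|\le9\rho,\ |\Pi_{V^\perp}a-y|\le C_1\}.$$
Call $(x,V)$ *regular* at level $k$ if

- (R1) $\sum_{|a|\le R}w_{k,x}(a)\le\rho^\eta R^\kappa$ for $1\le R\le\rho^2$;
- (R2) $S(x,V,y)\le\rho^{3\eta}$ for all $y$;
- (R3) $\sum\{w_{k,x}(a):\ \frac\rho{2\sqrt n}\le|a|\le9\rho,\ |\Pi_{V^\perp}a|\le\rho^{1/4}\}\le\rho^{-1/4}$.

Let $\tilde S$ equal $S$ on regular pairs and zero otherwise.

**Lemma 5.** *Almost every pair $(x,V)$ is regular at all large levels. Moreover, for $b\ge1$ and any measurable choice of $B_V\in\mathcal L_V$ with $b\le\|B_V\|\le2b$,*
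$$\mathrm E\,\tilde S(x,V,B_Vx)\lesssim\rho^{2\eta}b^{-2\beta},$$
*with a constant independent of this choice.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 4.* Let $\mathcal B_V$ consist of the projections onto $\mathcal L_V$ of the integer matrices within distance $N$ of $\mathcal L_V$. Every element of $\mathcal L_V$ is within distance $N$ of $\mathcal B_V$, and $\mathcal B_V$ has $O(b^{N^2})$ elements of norm at most $2b$.

For $b=2^j\rho^\zeta$, $j\ge0$, apply Lemma 5 to the element of $\mathcal B_V$ with norm in $[b,2b]$ which maximizes $\mathrm E_x\tilde S(x,V,Bx)$. By Markov's inequality, outside a set of subspaces of measure $O(\rho^{2\eta-\beta\zeta})$,
$$\mathrm E_x\tilde S(x,V,Bx)\le\|B\|^{-\beta}\quad\text{for all }B\in\mathcal B_V\text{ with }\|B\|\ge\rho^\zeta.$$
For a.e. $V$ this therefore holds at all large levels. Put $n_1=\lceil(N^2+2)/\beta\rceil$. Given such a $V$, the sum
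$$\Sigma_k=\sum_{B\in\mathcal B_V,\ \|B\|\ge\rho^\zeta}\ \prod_{i\le n_1}\tilde S(x_i,V,Bx_i)$$
has mean $O(\rho^{-2\zeta})$. Hence $\Sigma_k\le\rho^{-\zeta}$ for all large $k$, almost surely under $\gamma\times\nu^{n_1}$.

Now let $V$ be the principal subspace of $X$. Since $n\ge n_1+2N-2$, Lemma 4 shows that the distribution of $(V,x_1,\dots,x_{n_1})$ is absolutely continuous w.r.t. $\gamma\times\nu^{n_1}$. Likewise, that of each $(V,x_i)$ is absolutely continuous w.r.t. $\gamma\times\nu$. For a.e. $X$ and large $k$, all pairs $(x_i,V)$ are thus regular and $\Sigma_k\le\rho^{-\zeta}$.

Let $[a_1,\dots,a_n]$ be an integer matrix counted in $E_k(X)$, for either $Z$ or $\Gamma$. All its columns have norm at most $9\rho$, and one has norm at least $\rho/(2\sqrt n)$. By (8) there is $B\in\mathcal B_V$ with $|\Pi_{V^\perp}a_i-Bx_i|\le C_1$ for all $i$.

By (R2), the matrices $B$ with $\|B\|\ge\rho^\zeta$ contribute at most $\rho^{3\eta n}\Sigma_k$. There are $O(\rho^{1/8})$ other matrices, and they force $|\Pi_{V^\perp}a_i|\le\rho^{1/4}$ for all $i$. By (R2) and (R3), each of them contributes at most $n\rho^{3\eta n-1/4}$. Altogether $E_k(X)\lesssim\rho^{-\zeta/2}$. Proposition 1 yields the densities, (11) and (12).

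Finally, let $\nu$ be normalized Lebesgue measure on a ball in a hyperplane through the origin. The PCA then acts within $\mathbb R^{N-1}$. Theorem 1 with $m=0$ gives $l(X\to(W,Y))=1-\frac{M(n+N-1-M)}{n(N-1)}$, which differs from (12). ∎

## VII. Discussion

In the range of Theorem 4 the loss depends on the source only through its dimension, and it tends to $1-M/d$ as $n\to\infty$. By Section V, this limit can differ from the loss of the PCA with known covariance matrix, even when the estimated directions converge to the true ones. What matters at infinite resolution is that the estimated subspace has a density, however concentrated it may be.

The restriction $M\le N-2$ in Theorem 4 reflects an actual obstruction. For $M=N-1$ and any antisymmetric $A$ we have $\Pi_{V^\perp}A\Pi_{V^\perp}=0$, so $AX\in\mathcal N_Z(X)$ by (8). The map $Z$ is then separable and falls under Theorem 2, while $Y$ alone is still covered by Theorem 3.

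We do not claim that $\kappa(g)$, the bound on $n$, or the value $\kappa_*=\frac12$ for $M=N-2$ is optimal. We also do not know how far below $d=N-1$ formula (11) extends. Our proofs use exact dimensionality, which is stronger than the existence of the information dimension.

## VIII. Conclusion

For analytic submersions, non-separability characterizes when the output dimension and the loss formula of [1] both extend to exact-dimensional product inputs of nearly full dimension. The truncated PCA with sample covariance matrix is non-separable. If it discards at least three components and the i.i.d. sample is large enough, its loss is given by (11) for every source of exact dimension above $N-1$.

## Appendix A: Proof of Proposition 1

The case $D=0$ is trivial. By Lemma 1 we may restrict $\mu$ to a small dyadic cube, which does not change $\mu_{k,x}$ for large $k$. Thus $g$ maps a convex neighbourhood $O$ of the closed cube to $\mathbb R^D$, its first two derivatives are bounded, and $Dg$ has a bounded right inverse. We write $g\sigma$ for the image of $\sigma|_O$ and $\|\cdot\|_1$ for total variation.

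Choose a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $|\xi|\le1$ and $\hat\varphi=0$ on $|\xi|\ge2$. Put $\varphi_R(u)=R^N\varphi(Ru)$ and $R_k=2^k\rho_k$.

*One cube.* Rescale $Q=Q_k(x)$ to the unit cube, and rescale the output by the same factor. On a fixed large ball, $g$ becomes a map $\tilde g$ within $O(2^{-k})$ of $L=Dg(x)$ in $C^1$. Hence $\tilde g=L\circ h$, where $h(u)=u+L^+(\tilde g(u)-Lu)$ is a diffeomorphism within $O(2^{-k})$ of the identity in $C^1$.

For $\rho\le R\le4\rho$, the function $f_R=\mu_{k,x}*\varphi_R$ has $C^1$ norm $O(\rho^{N+1})$. A smooth cutoff to the ball changes it by $O(1/\rho)$ in $L^1$. Therefore
$$\|\tilde gf_R-Lf_R\|_1\lesssim2^{-k}\rho^{N+1}+\rho^{-1}\lesssim\rho^{-1}.$$

This has two consequences. First, $Lf_\rho$ has density $O(\rho^D)$. So $g(\mu|_Q*\varphi_{R_k})$ is within $O(\mu(Q)/\rho)$, in $L^1$, of a function bounded by
$$T_Q=C\mu(Q)R_k^D.$$
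Second, $f_{2^{1+\theta}\rho}-f_\rho$ has its spectrum in $\rho\le|\xi|\le8\rho$. By Plancherel's theorem its image under $L$ has squared $L^2$ norm $O(E_k(x))$. This image has mass $O(1/\rho)$ outside a fixed ball. Thus
$$\|g(\mu|_Q*(\varphi_{R_{k+1}}-\varphi_{R_k}))\|_1\lesssim\mu(Q)\big(E_k(x)^{1/2}+\rho^{-1}\big).\tag{13}$$

*Summation over levels.* Fix a large $k_0$, and let $G$ be the set of $x$ with $E_k(x)\le2^{-ck}$ for all $k\ge k_0$. Let $G_k$ be the union of the level-$k$ cubes meeting $G$, and let $G_\infty=\bigcap_kG_k\supseteq G$.

For a level-$k$ cube $Q\subseteq G_k$ with $k\ge k_0$, put $\sigma_j=g(\mu|_{Q\cap G_j}*\varphi_{R_j})$ for $j\ge k$. By (13) there is $c'>0$ with
$$\|\sigma_{j+1}-\sigma_j\|_1\lesssim2^{-c'j}\mu(Q)+\mu(Q\cap G_j\setminus G_{j+1}).$$
The $\sigma_j$ are absolutely continuous because $g$ is a submersion. They converge in total variation to their weak limit $g(\mu|_{Q\cap G_\infty})$, which therefore has a density $p_Q$. Moreover, $p_Q$ is within
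$$\varepsilon_Q\lesssim2^{-c'k}\mu(Q)+\mu(Q\setminus G_\infty)$$
in $L^1$ of a function bounded by $T_Q$. The sum of $\varepsilon_Q$ over $Q\subseteq G_k$ tends to zero as $k\to\infty$.

*Conditional probabilities.* Let $\mu'$ be $\mu$ conditioned on $G_\infty$. Then $\mu'(Q|Y)=p_Q(Y)/p(Y)$, where $p=\sum_Qp_Q$ does not depend on $k$.

The integral of $p_Q$ over $\{p_Q>2T_Q\}$ is at most $2\varepsilon_Q$. Since $g(Q)$ has volume $O(2^{-kD})$, its integral over $\{p_Q<\mu(Q)2^{(1-\theta)kD}\}$ is $O(\mu(Q)2^{-\theta kD})$. Hence, with $\mu'$-probability tending to one,
$$2^{(1-\theta)kD}\le\frac{p_{Q_k(X)}(Y)}{\mu(Q_k(X))}\le2C\,2^{(1+\theta)kD}.$$
By exact dimensionality, $|\iota_k^{\mu'}/k-(d-D)|\le2\theta D$ with probability tending to one. Apply Lemma 1(i), let $k_0\to\infty$ so that $\mu(G_\infty)\to1$, and then let $\theta\to0$. ∎

## Appendix B: Proof of Lemma 3

For $i\ge1$ consider the linear map
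$$T_i:\ v\in\mathbb R^{N_i}\mapsto\big(\Pi(x_i,z^j_{-i})v\big)_{j\le t}.$$
Here $v$ is placed in block $i$, and $(x_i,z^j_{-i})$ is $z^j$ with block $i$ replaced by $x_i$. The maximal rank of $T_i$ is non-decreasing in $t$. Choose $t_1$ beyond which it is constant for every $i$.

Suppose that this rank is below $N_i$. Fix $z^1,\dots,z^{t_1}$ and a small ball of points $x_i$ on which it is attained. There the kernel has a nonvanishing analytic section $f_i$. No further point can raise the rank, so $\Pi(x)f_i(x_i)=0$ for all values of the other blocks. This makes $g$ separable. Hence all $T_i$ are injective on an open dense set of arguments.

Assume now that $\Delta_t\equiv0$ for every $t$, and let $s_t\ge1$ be the minimal dimension of the solution space of (4). For $t\ge t_1$, call $(z^1,\dots,z^{t+1})$ generic if the following hold in every ordering of the points:

- the solution spaces for all points and for the first $t$ points have dimensions $s_{t+1}$ and $s_t$;
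- the maps $T_i$ formed from $x=z^{t+1}$ and the first $t_1$ points are injective.

By analyticity, generic tuples form an open dense set. On such a tuple, $\xi^{t+1}$ is determined by $\xi^1,\dots,\xi^t$, so $s_{t+1}\le s_t$. Choose $t$ with $s_{t+1}=s_t$. Then every solution for the first $t$ points extends uniquely.

Take a generic tuple and a nonzero solution, ordered so that $\xi^{t+1}\ne0$. Keep the first $t$ points and vectors fixed, and let $x=z^{t+1}$ vary in a small product domain. Block $i$ of the extension solves a linear system with the injective matrix $T_i$. Its matrix and right-hand side depend analytically on $x_i$ and on no other block of $x$. This block is therefore an analytic function $f_i(x_i)$. Equation (4) with $a=(t+1,\dots,t+1)$ now says that $g$ is separable, a contradiction. ∎

## Appendix C: Proof of Lemma 4

Let $\mathcal S$ be the space of traceless symmetric matrices. Put $J_V=2\Pi_V-I$ and
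$$\mathcal S_V=\{B+B^T:B\in\mathcal L_V\}=\{A\in\mathcal S:AJ_V=-J_VA\}.$$
Let $\pi_V$ be the orthogonal projection onto $\mathcal S_V$. A symmetric matrix $C$ leaves $V$ invariant exactly when $\pi_VC=0$. We first show that, for $A\in\mathcal S$ with $\|A\|=1$,
$$\gamma\{V:\operatorname{dist}(A,\mathcal S_V)\le\delta\}\lesssim\delta^{N-1}.\tag{14}$$

Assume that $\delta$ is small and the set is nonempty. The spectrum of $A$ is then symmetric up to $O(\delta)$. Define subspaces $E\subseteq F$ as follows.

- If only one eigenvalue is below $-\frac12$, let $E$ be spanned by the top eigenvector, and $F$ by the $N-1$ eigenvectors with eigenvalue at least $-\frac12$.
- Otherwise, let $E$ be spanned by the top two eigenvectors, and $F$ by those with eigenvalue at least $-\frac14$. Then $\dim F\ge N/2$.

Let $e_j$ be one of the chosen eigenvectors of $E$, with eigenvalue $\lambda_j$. For $V$ in the set (14) we have $|(A+\lambda_j)J_Ve_j|\lesssim\delta$, while $A+\lambda_j\ge\frac18$ on $F$. Hence $\|\Pi_FJ_V\Pi_E\|\lesssim\delta$.

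The map $V\mapsto\Pi_FJ_V\Pi_E$ takes values in the linear maps $E\to F$ with symmetric $E\times E$ block. This space has dimension $N-1$ in the first case and $2\dim F-1\ge N-1$ in the second. The map is a submersion at its zeros. Indeed, for $u_j\in F$, the infinitesimal rotation $\sum_j\big(u_j(J_Ve_j)^T-J_Ve_ju_j^T\big)$ produces the derivative
$$e_j\mapsto u_j+\sum_i\langle u_i,e_j\rangle e_i,$$
and these derivatives fill the target space. Compactness gives (14). By rotation invariance, the constant depends only on the dimensions.

Next, map $(x_1,\dots,x_{N-1})$ to the traceless part of $\sum_ix_ix_i^T$. This is a submersion at linearly independent tuples: a matrix in $\mathcal S$ orthogonal to the range of the derivative annihilates all $x_i$, so it has rank at most one and vanishes.

Fix $(N-1)\kappa<\kappa'<N-1$. Partition the linearly independent tuples, which have full measure, into countably many small cubes. The image $\sigma$ of $\nu^{N-1}$ restricted to one of them satisfies $\sigma(B(A,r))\lesssim r^{\dim\mathcal S-\kappa'}$. Plancherel's theorem, (14) and Lemma 2 give
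$$\int\|\pi_V\sigma\|_2^2\,d\gamma(V)\lesssim\sum_aw_\sigma(a)(1+|a|)^{-(N-1)}<\infty.$$

Restrict each half of the $2N-2$ samples to such a cube, with images $\sigma_1$ and $\sigma_2$. On this event, $C=C_0+\sum_ix_ix_i^T$ is bounded, and $\pi_VC$ has a density bounded by
$$h(V)=\|\pi_V\sigma_1\|_2\|\pi_V\sigma_2\|_2,\qquad h\in L^1(\gamma).$$
If $C$ has an invariant subspace within $\varepsilon$ of $V$, then $|\pi_VC|\lesssim\varepsilon$. Both $\mathcal S_V$ and the Grassmannian have dimension $M(N-M)$. The distribution $\Lambda$ of the chosen subspace, restricted to this event, therefore satisfies
$$\Lambda(B(V,\varepsilon))\lesssim h(V)\,\gamma(B(V,\varepsilon)).$$
Divide by $\gamma(B(V,\varepsilon))$, integrate against a continuous $\psi\ge0$, and let $\varepsilon\to0$. This gives $\int\psi\,d\Lambda\lesssim\int\psi h\,d\gamma$, so $\Lambda\ll\gamma$. Summing over pairs of cubes completes the proof. ∎

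## Appendix D: Proof of Lemma 5

We use repeatedly that a uniformly random subspace of codimension $j$ passes within distance $r$ of a given point $a$ with probability $O((r/|a|)^j)$.

*Regularity.* By (2), (R1) a.s. holds at all large levels. Fix $x$ satisfying (R1). By Lemma 2, $\sup_yS(x,V,y)$ is bounded by a constant times the sum of the weights with $|a|\lesssim\rho$ and $\operatorname{dist}(a,V)\lesssim1$. Since $N-M\ge2$, this sum has mean $O(\rho^\eta)$ over $V$. The sum in (R3) has mean $O(\rho^{\eta+\kappa-3/2})=O(\rho^{-1/2})$. Markov's inequality and the Borel–Cantelli lemma prove the first assertion.

*Pairs of subspaces.* Let $V_-$ be a uniformly random subspace of dimension $M-1$. Let $e,e'$ be conditionally independent uniform unit vectors in $V_-^\perp$. Put
$$V=V_-+\mathbb Re,\quad V'=V_-+\mathbb Re',\quad V_+=V+V',\quad\alpha=\sin\angle(e,e').$$
Let $\chi_V(x,a)$ indicate that $(x,V)$ is regular and that $a$ is counted in $S(x,V,B_Vx)$. Put $\omega=1+\operatorname{dist}(a,V_-)/b$. Averaging over $e$ first and applying the Cauchy–Schwarz inequality gives
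$$(\mathrm E\tilde S)^2\le\mathrm E\Big[\sum_{|a|\le9\rho}\frac{w_{k,x}(a)}\omega;\ \text{(R1)}\Big]\cdot\mathrm E\Big[\sum_aw_{k,x}(a)\,\omega\,\chi_V\chi_{V'}\Big].\tag{15}$$
Since $V_-$ has codimension at least three, $\mathrm E\,\omega^{-1}\lesssim\min\{1,b/|a|\}$. By (R1) and $\kappa<1$, the first factor is $O(\rho^\eta b^\kappa)$.

If $\chi_V\chi_{V'}=1$, then $a$ is within $O(b)$ of both $V$ and $V'$, so $\omega\lesssim1/\alpha$. Furthermore $|Tx|\le2C_1$, where
$$T=\Pi_{V_+^\perp}(B_V-B_{V'}).$$
By (R2), the second factor in (15) is thus
$$\lesssim\rho^{3\eta}\,\mathrm E\big[\alpha^{-1}\nu\{x:|Tx|\le2C_1\}\big].\tag{16}$$

*Probability of a slab.* Put $s=(\kappa+\kappa_*)/2$ and
$$A(V_+)=\sum\{w_\nu(a)(1+|a|)^{2\kappa_*-1}:\ \operatorname{dist}(a,V_+)\le\sqrt N\}\ge1.$$
The subspace $V_+$ is uniformly distributed, with codimension $N-M-1\ge2\kappa_*$. Lemma 2 gives $\sum_{|a|\le R}w_\nu(a)\le R^{\kappa+o(1)}$. As $\kappa<1$, we obtain $\mathrm EA(V_+)<\infty$.

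The rows of $T$ lie in $V_+$. Hence there is a unit vector $h\in V_+$ with $\|T\|\,|\langle h,x\rangle|\le|Tx|$ for all $x$. Majorizing an interval by a Fejér kernel, and then using the Cauchy–Schwarz inequality and $s<\kappa_*$, we get for $\|T\|\ge1$
$$\nu\{|Tx|\le2C_1\}\lesssim\frac1{\|T\|}\int_{|t|\le\|T\|}|\hat\nu(th)|\,dt\lesssim A(V_+)^{1/2}\|T\|^{-s}.\tag{17}$$
The final bound is trivial for $\|T\|<1$.

*Averaging.* Applying $T$ to the unit vector in $\operatorname{span}(e,e')$ orthogonal to $e'$ shows that
$$\|T\|\ge\alpha\,|\Pi_{V_+^\perp}B_Ve|.$$
Write $e'=\langle e',e\rangle e+\alpha u$, so that $V_+=V+\mathbb Ru$. Given $V$, the variables $\alpha$, $e$ and $u$ are independent, and $e$ and $u$ are uniform on the unit spheres of $V$ and $V^\perp$. We average over them in turn.

- Since $\Pr(\alpha\le r)\lesssim r^{N-M}$ and $1+s<2$, we have $\mathrm E\,\alpha^{-1-s}<\infty$.
- Since $s<1$, we have $\mathrm E_e|\Pi_{V_+^\perp}B_Ve|^{-s}\lesssim\|\Pi_{V_+^\perp}B_V\|^{-s}$.
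- If $y$ is a top left singular vector of $B_V$, then $\|\Pi_{V_+^\perp}B_V\|\ge b\sin\angle(u,y)$. Since $2s<N-M-1$, we have $\mathrm E_u\|\Pi_{V_+^\perp}B_V\|^{-2s}\lesssim b^{-2s}$.

Insert (17) into (16), use the first two bounds, and separate $A(V_+)^{1/2}$ by the Cauchy–Schwarz inequality. The second factor in (15) is then $O(\rho^{3\eta}b^{-s})$. Hence $(\mathrm E\tilde S)^2\lesssim\rho^{4\eta}b^{\kappa-s}=\rho^{4\eta}b^{-4\beta}$. ∎
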